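\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newcommand{\Real}{\mathbb{R}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{A Short Proof for Compressed Blind De-convolution\\ of Filtered Sparse Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose a train of well separated spikes drives an unknown stable auto-regressive filter, and only compressed measurements of the output are available. Saligrama and Zhao showed that, under a restricted isometry condition, one linear program recovers both the spikes and the filter. Why does not knowing the filter do no harm? We show that a wrong filter essentially just adds new spikes, at locations where the input has none, and so can only increase the $\ell_1$ norm. This gives a short, self-contained proof of their theorem, with its stated constants and without a dual certificate. The proof also shows that their assumption on the spike amplitudes is unnecessary.
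\end{abstract}

\section{Introduction}

This paper concerns the recovery of a sparse signal that has passed through an unknown filter. The standard example comes from reflection seismology, where a few reflection coefficients are blurred by an unknown wavelet.

Specifically, a $k$-sparse input $u^*\in\Real^n$ drives a stable auto-regressive (AR) system of known order $p$ with impulse response $h$. We observe $y=Gx$, where $x=h*u^*$ and $G$ has few rows. The main theorem of Saligrama and Zhao \cite[Theorem 1]{SZ} says that $\ell_1$ minimization, carried out jointly over the input and the AR coefficients, returns $u^*$ exactly. Our goal is a simple proof of this theorem.

\subsection{Comparison with Earlier Work}

The only earlier proof we know is the one in \cite{SZ}, which rests on duality. It applies an interpolation lemma of Cand\`es and Tao \cite{CT} to build $2^p$ dual vectors, with geometrically graded values after each spike. Pointwise estimates on $x$ show that the correlations of these vectors with the $p$ delayed measurement vectors take every sign pattern. A convex combination of them is then a certificate. The pointwise estimates need upper and lower bounds on the spike amplitudes.

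When the filter is known, the problem is one of standard compressed sensing. There $\ell_1$ minimization recovers all $S$-sparse vectors, $S\ge2$, if the restricted isometry constant satisfies $\delta_S<0.307$ (Cai, Wang and Xu \cite{CWX}), or even $\delta_S<1/3$ (Cai and Zhang \cite{CZ1}). We need only the easier case $\delta_S<1/4$, and we include its proof (Lemma \ref{lem:bp}). That lemma and its method belong to these authors: we combine the argument of \cite{CZ2}, the polytope of \cite{CZ3}, and a crude form of the square root lifting used in \cite{CWX}.

The idea of charging unpenalized variables to the sparsity budget is familiar from partial sparse recovery \cite{VL,BSV}. Those results place their hypotheses on a matrix that includes the unpenalized columns. Here these columns depend on the unknown signal, and no isometry property is assumed for them. Without compression, null space arguments have been used to identify systems under sparse disturbances \cite{FYL}, and $\ell_1$ minimization over an inverse filter is analyzed in \cite{SD}. Compressed streams of an unknown pulse are treated in \cite{HB} by alternating minimization.

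\subsection{Our Approach}

We work with the primal problem only. Suppose we try to invert the system using wrong coefficients. The result is $u^*$ plus an error, and the error is a sum of shifted and scaled copies of a single waveform, one copy for each spike. This waveform starts strictly after its spike, and most of its mass comes before the next spike. So the error consists of some new spikes, away from the old ones, and a remainder of smaller $\ell_1$ norm. The new spikes cost more than the remainder can save. The enlarged spike train is still sparse, so this comparison survives compression.

Section \ref{sec:setup} fixes the model, and Section \ref{sec:alg} states the algorithm and the theorem. Section \ref{sec:ext} states the stronger form that our argument gives. The proof is in Section \ref{sec:proof}, where a one pole example precedes the general case.

\section{Problem Set-up}\label{sec:setup}

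The process starts from rest, so $x_t=0$ for $t<0$, and it obeys
\begin{equation}\label{eq:AR}
x_t+\sum_{i=1}^p a_i^*x_{t-i}=u_t^*,\qquad 0\le t\le n-1 .
\end{equation}
Put $a_0^*=1$. Stability means that $\sum_{i=0}^p a_i^*\zeta^i=\prod_{i=1}^p(1-\alpha_i\zeta)$ with all $|\alpha_i|<1$. The impulse response $h$ is the causal convolution inverse of $(a_0^*,\dots,a_p^*)$. Thus $h(t)=0$ for $t<0$, $h(0)=1$, and $x=h*u^*$. Let $X$ be the $n\times p$ matrix with entries $X_{t,i}=x_{t-i}$, for $0\le t<n$ and $1\le i\le p$. With $a^*=[a_1^*,\dots,a_p^*]^T$, Equation \ref{eq:AR} reads $x+Xa^*=u^*$.

\subsection{Toeplitz Matrices}

The measurements are $y=Gx\in\Real^m$, where $G_{t,j}=g_{n-m+t-j}$ for $0\le t<m$, $0\le j<n$, and $g$ vanishes at negative indices. As in \cite{SZ}, the superscript $[m-p]$ selects the last $m-p$ rows, and $Y$ is the matrix with entries $y_{t-i}$, for $p\le t<m$ and $1\le i\le p$. We abbreviate $\Phi=G^{[m-p]}$. Since $y_t=(g*x)(n-m+t)$ and convolution commutes with delay,
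\begin{equation}\label{eq:shift}
y^{[m-p]}=\Phi x,\qquad Y=\Phi X .
\end{equation}

\subsection{Random Projections}

One can instead take any matrix $\Phi$, for example a Gaussian one, and measure $\Phi x$ and $\Phi X$ directly. This takes $p+1$ measurements for each row of $\Phi$. We use the sensing model only through Equation \ref{eq:shift}, so both scenarios are covered.

\medskip
\noindent{\bf Notation:} We write $I=\mathrm{Supp}(u^*)$ and $k=|I|$. A vector is $S$-sparse if it has at most $S$ non-zero entries. The vector $w_T$ agrees with $w$ on $T$ and is zero elsewhere. ``Largest'' always refers to absolute value.

\section{$\ell_1$-minimization Algorithm for AR Models}\label{sec:alg}

The decoder of \cite{SZ} is the linear program
\begin{equation}\label{eq:LP}
\min_{u\in\Real^n,\,a\in\Real^p}\ \|u\|_1\quad\text{subject to}\quad Ya+y^{[m-p]}=\Phi u .
\end{equation}
The restricted isometry constant $\delta_S$ is the least number such that
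\[
(1-\delta_S)\|v\|_2^2\le\|\Phi v\|_2^2\le(1+\delta_S)\|v\|_2^2\qquad\text{for all $S$-sparse } v .
\]
The assumptions of \cite{SZ} are the following.
\begin{enumerate}
\item {\bf Constant Order:} The order $p$ is fixed.
\item {\bf Exponential Decay:} $|h(t)|\le M\rho^t$ for all $t\ge0$, where $0<\rho<1$.
\item {\bf Distance between Spikes:} Distinct elements of $I$ are more than $l$ apart, and $k\le\min\{S/l,S/3\}$, where
\[
l=p+\frac{\log\frac{2}{1-\rho}+p\log\frac{6\beta_{\max}M}{\beta_{\min}}}{\log(1/\rho)} .
\]
\item {\bf Spike Amplitude:} $0<\beta_{\min}\le|u_j^*|\le\beta_{\max}$ for all $j\in I$.
\end{enumerate}

\begin{thm}[Saligrama and Zhao]\label{thm1}
Let assumptions 1--4 hold and let $\delta_S<1/4$. Then $(u^*,a^*)$ solves Equation \ref{eq:LP}, and every solution $(u,a)$ has $u=u^*$ and $Xa=Xa^*$. If $Y^TY$ is invertible, as is assumed throughout \cite{SZ}, then also $a=a^*$.
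\end{thm}

\begin{rem}
In \cite{SZ} the isometry condition is written $\delta_S/(1-3\delta_S)<1$. With a positive denominator this is exactly $\delta_S<1/4$. A negative denominator cannot be meant, since any $G$ can be rescaled to have $\delta_S>1/3$ without changing the program. As in \cite{SZ}, the theorem is deterministic and does not say which matrices meet the condition.
\end{rem}

\begin{rem}
The bound $k\le\min\{S/l,S/3\}$ is worded in \cite{SZ} as a consequence of the spacing. It is the only link between $k$ and $S$, and it must be read as part of assumption 3. Otherwise we could take $S=p=1$, $m=2$ and $g_t=1$ for all $t\ge0$. Then $\delta_1=0$, but $u=0$ is feasible whenever $y_0\ne0$.
\end{rem}

\section{Extensions}\label{sec:ext}

Our argument never compares one spike with another. It therefore gives the following statement at no extra cost.

\begin{thm}[Arbitrary Spike Amplitudes]\label{thm2}
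Let assumption 2 hold and let $\delta_S<1/4$. Let $L\ge p$ be an integer with
\begin{equation}\label{eq:L}
\frac{2^pM\rho^{L+1-p}}{1-\rho}\le\frac16 .
\end{equation}
If distinct elements of $I$ are more than $L$ apart and $k\le\min\{S/L,S/3\}$, then the conclusions of Theorem \ref{thm1} hold.
\end{thm}

Theorem \ref{thm1} follows by taking $L=\lfloor l\rfloor$. Indeed, $M\ge h(0)=1$, so $l>p$ and $L\ge p$. The spacing and sparsity conditions hold because $L\le l$. Finally, the definition of $l$ gives
\[
\rho^{L+1-p}\le\rho^{l-p}\le\frac{1-\rho}{2(6M)^p},
\]
so the left side of Equation \ref{eq:L} is at most $\frac16(3M)^{1-p}\le\frac16$.

\section{Proof of Theorems \ref{thm1} and \ref{thm2}}\label{sec:proof}

We work under the hypotheses of Theorem \ref{thm2}. If $k=0$ then $x=0$ and the claim is trivial, so let $k\ge1$, and hence $S\ge3$. By Equations \ref{eq:AR} and \ref{eq:shift}, the constraint in Equation \ref{eq:LP} is
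\begin{equation}\label{eq:feas}
\Phi u=\Phi(u^*+Xb),\qquad b=a-a^* .
\end{equation}
In particular $(u^*,a^*)$ is feasible. We will show that for every $b\in\Real^p$ we can write $Xb=s+r$, where
\begin{enumerate}
\item $s$ is $(S-k)$-sparse and vanishes on $I$,
\item $\|r\|_1\le\frac34\|s\|_1$.
\end{enumerate}
We call this the \emph{Splitting Condition}. To see that it suffices we use a standard fact, in which the filter plays no part.

\begin{lem}[see \cite{CWX,CZ1,CZ2}]\label{lem:bp}
Let $S\ge2$ and $\delta_S<1/4$. If $v$ is $S$-sparse, $\Phi v'=\Phi v$ and $\|v'\|_1\le\|v\|_1$, then $v'=v$.
\end{lem}

\begin{proof}
Any two $S$-sparse vectors $c,d$ with disjoint supports satisfy
\begin{equation}\label{eq:orth}
|\langle\Phi c,\Phi d\rangle|\le3\delta_S\|c\|_2\|d\|_2 .
\end{equation}
To see this, cut each into three disjointly supported $\lfloor S/2\rfloor$-sparse pieces $c^i$, $d^j$. Every principal submatrix of $\Phi^T\Phi-\mathrm{Id}$ of size at most $S$ has norm at most $\delta_S$, so $|\langle\Phi c^i,\Phi d^j\rangle|\le\delta_S\|c^i\|_2\|d^j\|_2$. Now sum over $i,j$, using $\sum_i\|c^i\|_2\le\sqrt3\|c\|_2$ and the same bound for $d$.

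Let $w=v'-v$ and $V=\mathrm{Supp}(v)$. Since $\|v\|_1\ge\|v+w\|_1\ge\|v\|_1-\|w_V\|_1+\|w_{V^c}\|_1$, the set $V$ carries at least half of $\|w\|_1$. Hence so does the set $T$ indexing the $\min\{S,n\}$ largest entries of $w$. With $\mu=\|w_T\|_1/S$, it follows that $w_{T^c}$ lies in the polytope
\[
\{d:\ d_T=0,\ \|d\|_\infty\le\mu,\ \|d\|_1\le S\mu\}.
\]
A linear functional is maximized on this polytope by placing $\pm\mu$ at its $S$ largest coefficients outside $T$ (or at all of them, if there are fewer). Let $d$ be such a maximizer of $-\langle\Phi w_T,\Phi d\rangle$. It is $S$-sparse, and $\|d\|_2\le\mu\sqrt S\le\|w_T\|_2$. By $\Phi w=0$ and Equation \ref{eq:orth},
\[
(1-\delta_S)\|w_T\|_2^2\le\|\Phi w_T\|_2^2=-\langle\Phi w_T,\Phi w_{T^c}\rangle\le-\langle\Phi w_T,\Phi d\rangle\le3\delta_S\|w_T\|_2^2 .
\]
As $\delta_S<1/4$, we get $w_T=0$, and so $w=0$.
\end{proof}

\noindent{\bf The Splitting Condition implies the theorem.} Let $(u,a)$ be feasible with $\|u\|_1\le\|u^*\|_1$, and split $Xb=s+r$. Equation \ref{eq:feas} becomes
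\[
\Phi(u-r)=\Phi(u^*+s).
\]
The vector $u^*+s$ is $S$-sparse. Since $u^*$ and $s$ have disjoint supports,
\begin{equation}\label{eq:gain}
\|u-r\|_1\le\|u^*\|_1+\tfrac34\|s\|_1=\|u^*+s\|_1-\tfrac14\|s\|_1 .
\end{equation}
Lemma \ref{lem:bp} gives $u-r=u^*+s$. Then Equation \ref{eq:gain} forces $s=0$, and hence $r=0$. Therefore $u=u^*$ and $Xb=0$. Also $Yb=\Phi Xb=0$, so $a=a^*$ if $Y^TY$ is invertible.

\subsection{One Pole Case}

This example only illustrates the splitting. Take $p=1$ with pole $\alpha$, a single unit spike at time $0$, and $n>S$. Then
\[
Xb=b\,[0,1,\alpha,\dots,\alpha^{n-2}]^T ,
\]
which vanishes at the spike. Let $s$ consist of the entries at times $1,\dots,S-1$, and let $r$ be the rest. Summing the two geometric series gives $\|r\|_1\le\frac34\|s\|_1$ as soon as $|\alpha|^{S-1}\le3/7$.

\subsection{General Case}

In general we make the same kind of cut after every spike.

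\begin{lem}\label{lem:split}
Under the hypotheses of Theorem \ref{thm2}, the Splitting Condition holds.
\end{lem}

\begin{proof}
Fix $b\in\Real^p$ and put $f(t)=\sum_{i=1}^p b_i\,h(t-i)$. Then $f(t)=0$ for $t\le0$, and
\begin{equation}\label{eq:copies}
(Xb)_t=\sum_{j\in I}u_j^*f(t-j),\qquad 0\le t\le n-1 .
\end{equation}
Since $h$ inverts the AR filter, $b_t=\sum_{i=0}^p a_i^*f(t-i)$ for $1\le t\le p$. Stability gives $\sum_{i=0}^p|a_i^*|\le\prod_{i=1}^p(1+|\alpha_i|)\le2^p$, so $\|b\|_1\le2^p\sum_{t=1}^p|f(t)|$. By assumption 2, Equation \ref{eq:L} and $L\ge p$,
\begin{equation}\label{eq:tail}
\sum_{t>L}|f(t)|\le\|b\|_1\,\frac{M\rho^{L+1-p}}{1-\rho}\le\frac16\sum_{t=1}^L|f(t)| .
\end{equation}

Cut the $j$th term of Equation \ref{eq:copies}, as a vector in $\Real^n$, into a \emph{head} on $j<t\le j+L$ and a \emph{tail} on $t>j+L$. The $\ell_1$ norm of the tail is at most one sixth of that of the head. Indeed, if $j+L\le n-1$ then the head is complete and Equation \ref{eq:tail} applies, and otherwise the tail is empty.

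Let $c$ be the sum of the heads and $e$ the sum of the tails, so that $Xb=c+e$. The spikes are more than $L$ apart, so the supports of the heads are disjoint from each other and from $I$. Hence $c$ vanishes on $I$, it has at most $kL\le S$ non-zero entries, and $\|e\|_1\le\frac16\|c\|_1$.

Let $s$ keep the $S-k$ largest non-zero entries of $c$ (all of them, if there are fewer), and put $r=(c-s)+e$. Since $S-k\ge\frac23S$, we have $\|s\|_1\ge\frac23\|c\|_1$ and $\|c-s\|_1\le\frac13\|c\|_1$. Thus
\[
\|r\|_1\le\left(\tfrac13+\tfrac16\right)\|c\|_1\le\tfrac34\|s\|_1 . \qedhere
\]
\end{proof}

This completes the proof of Theorem \ref{thm2}, and with it that of Theorem \ref{thm1}.

\begin{rem}
The isometry condition entered only through the conclusion of Lemma \ref{lem:bp}. Both theorems therefore hold for every $\Phi$ for which $\ell_1$ minimization recovers all $S$-sparse vectors uniquely. By \cite{CZ1}, this includes every $\Phi$ with $\delta_S<1/3$ and $S\ge2$.
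\end{rem}

\end{document}
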